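# Attention, Please! A Short Soundness and Completeness Proof for the (Corrected) Logic of Propositional Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who is shown several facts at once may take in only those she attends to. Belardinelli and Bolander (2023) model this in dynamic epistemic logic and state that a system of reduction axioms is sound and complete for their updates. A two-world example shows that their belief axiom needs two corrections: a disjunction must be a conjunction, and the axiom must record that attentive agents learn that they were attentive. We give a short proof that the corrected system is sound and complete over all finite Kripke models, for the language whose dynamic modalities are the attention updates (without defaults). Both halves follow from one translation into the static language, with no bisimulations and no auxiliary event models. The same proof shows that the first correction suffices if the updates are changed so that agents do not learn about their own attention.

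**Keywords:** Dynamic Epistemic Logic; Attention; Reduction Axioms; Soundness; Completeness

## 1 Introduction

Two people can watch the same scene and leave with different beliefs about it. In the experiment of Simons and Chabris [7], many viewers who were busy counting basketball passes overlooked a person in a gorilla suit. What an observer learns depends both on what is shown and on what she attends to.

Dynamic Epistemic Logic (DEL) [1] can express this dependence. Bolander et al. [5] studied agents who take in either the whole of an announcement or none of it. Belardinelli and Bolander [2] let attention vary from atom to atom, and their main theorem [2, Theorem 4.2] axiomatizes the resulting updates. To prove soundness, they compare the update by an announcement with the update by its attended part. They show that certain successor sets coincide, construct a bisimulation, and transfer truth along it in each direction of the belief axiom. For completeness they appeal to a separate reduction argument. The later work of Belardinelli, Bolander and Watzl [3] offers another route, through a second kind of event model and again a bisimulation.

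Here we show that the reduction argument can do all the work. A world of an updated model is an old world together with a part $\sigma$ of the announcement. We translate each static formula $\psi$ into a static formula $\psi^\sigma$ that says, at the old world, that $\psi$ holds at the new one. The translation depends on $\sigma$ and not on the rest of the announcement, so two updates never have to be compared. It removes dynamic modalities, which gives completeness. It also turns each reduction axiom into a tautology, which gives soundness.

The theorem of [2] is false as printed (Proposition 4.1), so what we prove is a corrected statement. We keep the Kripke models and event models of [2] and repair the belief axiom. There are no assumptions on the accessibility relations and no introspection assumption. Completeness concerns formulas whose dynamic modalities are attention updates, arbitrarily nested. This restriction is necessary, since the system has no axioms for other event models (Proposition 4.6). The only outside result we use is the completeness of the basic modal logic K for finite models.

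## 2 Propositional Attention

The definitions in this section are those of [2], in slightly different notation.

### 2.1 Language

Fix nonempty finite sets $Ag$ of agents and $At$ of propositional atoms. Let $H=\{\mathsf h_ap : a\in Ag,\ p\in At\}$, where $\mathsf h_ap$ says that $a$ attends to whether $p$. An *atom* is a member of $At\cup H\cup\{\top\}$. The language $\mathcal L$ is
$$\psi ::= q\mid\neg\psi\mid\psi\wedge\psi\mid B_a\psi\mid[\mathcal E]\psi,$$
where $q$ is an atom and $\mathcal E$ is a multi-pointed event model. A formula is *static* if it has no modality $[\mathcal E]$.

An *announcement* is a consistent set of literals over $At$. We identify a set of literals with its conjunction, the empty set being $\top$, and reserve $\varphi,\sigma,\tau$ for announcements. If $\ell$ is $p$ or $\neg p$, then $\mathsf h_a\ell$ means $\mathsf h_ap$. For $\tau\subseteq\sigma$, put
$$\mathsf h_a\tau=\bigwedge_{\ell\in\tau}\mathsf h_a\ell,\qquad \mathsf{att}_a(\tau,\sigma)=\mathsf h_a\tau\wedge\bigwedge_{\ell\in\sigma\setminus\tau}\neg\mathsf h_a\ell .$$
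The second formula says that $\tau$ is the part of $\sigma$ to which $a$ attends. Given $a$ and $\sigma$, every valuation makes it true for exactly one $\tau\subseteq\sigma$.

### 2.2 Models and Updates

**Definition 2.1 (Models).** A *Kripke model* $\mathcal M=(W,R,V)$ has a nonempty finite set $W$ of worlds, a relation $R_a\subseteq W^2$ for each agent, and a valuation $V:W\to\mathcal P(At\cup H)$. A *multi-pointed event model* $\mathcal E=((E,Q,pre),E_d)$ has a nonempty finite set $E$ of events, relations $Q_a\subseteq E^2$, preconditions $pre:E\to\mathcal L$, and designated events $E_d\subseteq E$.

**Definition 2.2 (Update and Truth).** The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(w,e)$ with $\mathcal M,w\vDash pre(e)$. The pair $(w,e)$ has valuation $V(w)$, and it has an $a$-edge to $(v,f)$ iff $wR_av$ and $eQ_af$. We call $\mathcal E$ *applicable* at $w$ if exactly one $e\in E_d$ has its precondition true at $w$.

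Atoms and Boolean connectives are interpreted as usual, and $B_a\psi$ holds at $w$ iff $\psi$ holds at all $a$-successors of $w$. If $\mathcal E$ is applicable at $w$ with designated event $e$, then $[\mathcal E]\psi$ holds at $w$ iff $\mathcal M\otimes\mathcal E,(w,e)\vDash\psi$. Otherwise $[\mathcal E]\psi$ holds at $w$ vacuously. A formula is *valid* if it holds at every world of every Kripke model.

## 3 Attention Dynamics

We recall the event models of [2, Definition 3.5] and then compute their effect.

### 3.1 The Existing Event Model

**Definition 3.1 (Event Model $\mathcal F(\varphi)$, [2]).** The events of $\mathcal F(\varphi)$ are the conjunctions of literals
$$\sigma\wedge\bigwedge_{a\in Ag}\mathsf{att}_a(X_a,\sigma),\qquad\text{where }\sigma\subseteq\varphi\text{ and each }X_a\subseteq\sigma .$$
Each event is its own precondition, and those with $\sigma=\varphi$ are designated. We have $eQ_af$ iff both of the following hold for every $\ell\in\varphi$:

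- **Attentiveness:** if $\mathsf h_a\ell\in e$, then $\ell\in f$ and $\mathsf h_a\ell\in f$.
- **Inertia:** if $\mathsf h_a\ell\notin e$, then $\ell\notin f$.

We abbreviate $[\mathcal F(\varphi)]$ to $[\varphi]$. The language $\mathcal L_{\mathcal F}$ consists of the formulas whose dynamic modalities all have this form.

### 3.2 The Updated Model

For each world $w$ and each $\sigma\subseteq\varphi$, exactly one choice of the sets $X_a$ makes the attention literals of the event true at $w$. So we may name the worlds of $\mathcal M\otimes\mathcal F(\varphi)$ by the pairs $(w,\sigma)$ with $\sigma\subseteq\varphi$ and $w\vDash\sigma$. In particular, $\mathcal F(\varphi)$ is applicable at $w$ iff $w\vDash\varphi$, and it then leads to $(w,\varphi)$.

Let the event $e$ be given by $\sigma$ and sets $X_a$, and the event $f$ by $\tau$ and sets $Y_a$. Attentiveness says $X_a\subseteq\tau\cap Y_a$, and Inertia says $\tau\subseteq X_a$. Since $Y_a\subseteq\tau$, together they say $X_a=\tau=Y_a$. Hence the $a$-successors of $(w,\sigma)$ are exactly the pairs $(v,\tau)$ such that
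$$\tau\subseteq\sigma,\qquad w\vDash\mathsf{att}_a(\tau,\sigma),\qquad wR_av,\qquad v\vDash\mathsf h_a\tau,\qquad v\vDash\tau. \tag{1}$$
The two attention conditions in (1) also appear as the edge conditions of [3, Definition 8].

**Example 3.2.** Ann ($a$) attends to $p$ but is unsure whether she does. Let $W=\{w,v\}$, $V(w)=\{p,\mathsf h_ap\}$ and $V(v)=\{p\}$, and let every relation be $W^2$. Now announce $p$. By (1), the only $a$-successor of $(w,p)$ is $(w,p)$ itself. Thus $w\vDash[p]B_a\mathsf h_ap$: Ann finds out that she was attentive.

## 4 Axiomatization

In our notation, the belief axiom of [2, Table 1] is
$$[\varphi]B_a\psi\leftrightarrow\Bigl(\varphi\to\bigvee_{\tau\subseteq\varphi}\bigl(\mathsf{att}_a(\tau,\varphi)\to B_a[\tau]\psi\bigr)\Bigr).\tag{2}$$
The proof in [2] treats the disjunction as a case distinction, which amounts to reading $\bigvee$ as $\bigwedge$. That change alone is not enough.

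**Proposition 4.1.** *Schema (2) is not valid, and it remains invalid when $\bigvee$ is replaced by $\bigwedge$.*

*Proof.* Evaluate at $w$ in Example 3.2, with $\varphi=p$. For $\psi=\neg\top$, the left side of (2) is false. The right side is true, because the disjunct for $\tau=\emptyset$ has a false antecedent.

For $\psi=\mathsf h_ap$, the left side is true. With $\bigwedge$, the right side requires $w\vDash B_a[p]\mathsf h_ap$. This fails, because $wR_av$ and $v\vDash p\wedge\neg\mathsf h_ap$. ∎

The axiom omits the condition $v\vDash\mathsf h_a\tau$ of (1). The left-to-right argument in [2] shows that the accessible events of $\mathcal F(\tau)$ are designated, but it needs the designated event at $v$ to be accessible, and that requires this condition. Table 1 restores it as the *guard* "$\mathsf h_a\tau\to$" in R4. The other axioms and rules are those of [2], with R1 understood to cover all atoms.

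**Table 1: The corrected logic $\Lambda$.**

| | |
|---|---|
| Taut | All propositional tautologies |
| K | $B_a(\psi\to\chi)\to(B_a\psi\to B_a\chi)$ |
| R1 | $[\varphi]q\leftrightarrow(\varphi\to q)$, for atoms $q$ |
| R2 | $[\varphi]\neg\psi\leftrightarrow(\varphi\to\neg[\varphi]\psi)$ |
| R3 | $[\varphi](\psi\wedge\chi)\leftrightarrow([\varphi]\psi\wedge[\varphi]\chi)$ |
| R4 | $[\varphi]B_a\psi\leftrightarrow\bigl(\varphi\to\bigwedge_{\tau\subseteq\varphi}(\mathsf{att}_a(\tau,\varphi)\to B_a(\mathsf h_a\tau\to[\tau]\psi))\bigr)$ |
| MP | From $\psi$ and $\psi\to\chi$, infer $\chi$ |
| Nec | From $\psi$, infer $B_a\psi$ |
| RE | From $\psi\leftrightarrow\chi$, infer $\theta[\psi/p]\leftrightarrow\theta[\chi/p]$ |

Substitution in RE leaves the event models inside modalities untouched. Replacing a subformula by a provably equivalent one gives a provably equivalent formula: use reasoning in K to pass through $\neg,\wedge,B_a$, and RE with $\theta=[\varphi]p$ to pass through $[\varphi]$. The same holds for valid equivalence, directly from Definition 2.2. We refer to both facts as *replacement*.

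### 4.1 Soundness and Completeness

The belief clause of our translation lists the five conditions of (1), in order.

**Definition 4.2 (Translation).** For static $\psi$ and an announcement $\sigma$, define the static formula $\psi^\sigma$ by
$$q^\sigma=q,\qquad(\neg\psi)^\sigma=\neg\psi^\sigma,\qquad(\psi\wedge\chi)^\sigma=\psi^\sigma\wedge\chi^\sigma,$$
$$(B_a\psi)^\sigma=\bigwedge_{\tau\subseteq\sigma}\Bigl(\mathsf{att}_a(\tau,\sigma)\to B_a\bigl(\mathsf h_a\tau\to(\tau\to\psi^\tau)\bigr)\Bigr).$$
To *unfold* a subformula $[\sigma]\psi$ with $\psi$ static is to replace it by $\sigma\to\psi^\sigma$.

We will use the following observation twice.

> $(\ast)$ If $\psi$ and $\chi$ are static, unfolding all dynamic subformulas in an instance of R1–R4 gives a tautology.

Indeed, the two sides of R1 become identical, and so do the two sides of R4. Axioms R2 and R3 become
$$(\varphi\to\neg\psi^\varphi)\leftrightarrow(\varphi\to\neg(\varphi\to\psi^\varphi)),$$
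$$(\varphi\to\psi^\varphi\wedge\chi^\varphi)\leftrightarrow((\varphi\to\psi^\varphi)\wedge(\varphi\to\chi^\varphi)).$$

**Lemma 4.3.** *For static $\psi$, the formula $[\varphi]\psi\leftrightarrow(\varphi\to\psi^\varphi)$ is both valid and derivable in $\Lambda$.*

*Proof.* *Validity:* Fix $\mathcal M$ and $\varphi$. We show by induction on $\psi$ that, for every world $(w,\sigma)$ of the update,
$$\mathcal M\otimes\mathcal F(\varphi),(w,\sigma)\vDash\psi\quad\text{iff}\quad\mathcal M,w\vDash\psi^\sigma .$$
Atoms keep their truth values, and the Boolean cases are immediate. By the induction hypothesis, $B_a\psi$ holds at $(w,\sigma)$ iff $v\vDash\psi^\tau$ for all $(v,\tau)$ satisfying (1). This is exactly what $w\vDash(B_a\psi)^\sigma$ says.

If $w\vDash\varphi$, the case $\sigma=\varphi$ shows that $[\varphi]\psi$ and $\varphi\to\psi^\varphi$ agree at $w$. If $w\nvDash\varphi$, both are true.

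*Derivability:* We use induction on $\psi$, for all $\varphi$ at once. One of R1–R4 has the form $[\varphi]\psi\leftrightarrow\rho$, where every dynamic modality in $\rho$ is applied to an immediate subformula of $\psi$. By the induction hypothesis and replacement, $\rho$ is provably equivalent to its unfolding. By $(\ast)$, that unfolding is tautologically equivalent to $\varphi\to\psi^\varphi$. ∎

**Theorem 4.4.** *A formula of $\mathcal L_{\mathcal F}$ is valid iff it is derivable in the corrected logic $\Lambda$.*

*Proof.* Unfolding an innermost dynamic subformula removes one dynamic modality and creates none. So, by Lemma 4.3 and replacement, every $\theta\in\mathcal L_{\mathcal F}$ has a static $\theta'$ such that $\theta\leftrightarrow\theta'$ is both valid and derivable.

*Completeness:* If $\theta$ is valid, so is $\theta'$. Every static formula true in all finite Kripke models is derivable from Taut and K by MP and Nec [4, Chapters 2 and 4]. Hence $\theta'$ is derivable, and so is $\theta$.

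*Soundness:* Taut and K are valid, and the three rules preserve validity. In an instance of R1–R4, replace $\psi$ and $\chi$ by static equivalents and then unfold. By replacement and Lemma 4.3, neither step changes the truth value at any world. By $(\ast)$, the result is a tautology. ∎

### 4.2 Variants

The proof of the main theorem is now finished. We add two results about its statement. First, one can do without the guard by changing the event model. Let *Basic Attentiveness*, named after the principle in [2, Definition 3.2], require only that $\mathsf h_a\ell\in e$ implies $\ell\in f$.

**Corollary 4.5.** *Suppose Definition 3.1 uses Basic Attentiveness in place of Attentiveness. Then Table 1 without the guard, that is, the system of [2] with $\bigwedge$ for $\bigvee$, is sound and complete for $\mathcal L_{\mathcal F}$.*

*Proof.* The edge principles now say only $X_a=\tau$, so $v\vDash\mathsf h_a\tau$ disappears from (1). Delete the guard from R4 and from Definition 4.2. The proofs of $(\ast)$, Lemma 4.3 and Theorem 4.4 are unchanged. ∎

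Second, we return to Definition 3.1 and allow arbitrary event models in formulas.

**Proposition 4.6.** *Over the whole of $\mathcal L$, the logic $\Lambda$ is sound but not complete.*

*Proof.* The soundness argument applies once every formula has a static equivalent. This is the usual reduction of [1], which goes by induction on formulas as follows. For $[\mathcal E]\psi$, we may assume that $\psi$ and all preconditions are static. For events $e$, define $\psi^e$ as in Definition 4.2, but with
$$(B_a\psi)^e=\bigwedge_{f:\,eQ_af}B_a(pre(f)\to\psi^f).$$
The induction of Lemma 4.3 gives $(w,e)\vDash\psi$ iff $w\vDash\psi^e$. Hence $[\mathcal E]\psi$ is equivalent to
$$\bigwedge_{e\in E_d}\Bigl(\bigl(pre(e)\wedge\bigwedge_{f\in E_d\setminus\{e\}}\neg pre(f)\bigr)\to\psi^e\Bigr).$$

For incompleteness, reinterpret $[\mathcal E]\psi$ as false whenever $\mathcal E$ is not of the form $\mathcal F(\varphi)$. Every formula still has a static equivalent, so $\Lambda$ is sound for this reading too. For such $\mathcal E$, the valid formula $[\mathcal E]\top$ is therefore not derivable. ∎

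## 5 Related and Future Work

The framework and the shape of the axiomatization are due to Belardinelli and Bolander [2], building on [5]. The closest later work is [3]. It axiomatizes DEL with *edge-conditioned* event models (Theorem 1), defines such a model $\mathcal H(\varphi)$ for propositional attention (Definition 8), and shows by a bisimulation that $\mathcal H(\varphi)$ and $\mathcal F(\varphi)$ give equivalent updates (Theorem 2). Our guard is the target condition on the edges of $\mathcal H(\varphi)$, so the correction is implicit in that work.

One can obtain R4 from those results. To do so, one also identifies $\mathcal H(\varphi)$ pointed at $\tau$ with $\mathcal H(\tau)$, and uses invariance of the dynamic language under bisimulation to return to $\mathcal F$. Our proof shares with that route the calculation of the edges in (1). It needs no second update mechanism, no axiomatization of that mechanism, no equivalence between event models and no invariance theorem.

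Translating dynamic formulas into static ones goes back to Plaza [6] and to Baltag, Moss and Solecki [1], and is developed by van Benthem, van Eijck and Kooi [8]. Wang and Cao [9] explain why reduction axioms need the support of a further principle, such as RE. We claim no novelty for these methods. The simplification comes from indexing the translation by $\sigma$ alone. The same formula $\psi^\tau$ then serves inside $\mathcal F(\varphi)$ and inside $\mathcal F(\tau)$, and the comparison made in [2, Lemma 4.1] becomes unnecessary.

We make no claim about the results of [2] on defaults or on syntactic event models. Defaults would need a separate analysis. If $p$ is announced and is also an agent's default value, two designated events hold at every $p$-world, so the description of applicability in Section 3.2 does not carry over.
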